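\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\hp}{h_{\mathrm{pred}}}
\newcommand{\hc}{h_{\mathrm{corr}}}
\newcommand{\esc}{\varepsilon_{sc}}
\newcommand{\ecm}{\varepsilon_{cm}}
\newcommand{\etv}{\epsilon_{\mathrm{TV}}}
\newcommand{\ew}{\epsilon_{W_2}}

\title{Rectified Flow with a Langevin Corrector:\\ Polynomial Discretization Complexity from One Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

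\begin{document}
\maketitle

\begin{abstract}
Yang, Zhu, Jiang, Chen and Li showed that rectified flow with an Euler predictor and an underdamped Langevin corrector samples boundedly supported data in polynomially many steps. We give a short, self-contained proof for the same algorithm under the same assumptions. We write down a drift which, when added to the Brownian motion of the corrector, makes the output of the algorithm exact. One application of Girsanov's theorem then bounds the whole error. No regularization or stability theorem for the Langevin diffusion is needed. The conclusion is also stronger: it holds in KL divergence, and the dependence of the complexity on the early stopping parameter drops from $\delta^{-6}$ to $\delta^{-9/2}$. The printed form of the original bound omits a dimension factor that is present in its proof, and we show that the affected term cannot be dimension-free. The companion theorem for one-step models follows in a few lines.
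\end{abstract}

\section{Introduction}

Rectified flow (RF) \citep{liu2022} generates samples from a distribution $q^*$ on $\mathbb R^d$ by transporting Gaussian noise along an ODE. Take independent $X_1\sim q^*$ and $Z\sim\gamma=\mathcal N(0,I_d)$, and set
\[
X_t=(1-t)Z+tX_1,\qquad q_t=\Law(X_t),\qquad v^*(t,x)=\E[X_1-Z\mid X_t=x].
\]
The flow of $v^*$ carries $q_0=\gamma$ to $q_t$. A practical sampler replaces $v^*$ by a learned field $\hat v$, takes Euler steps, and stops at time $1-\delta$.

For data of diameter $R$, the natural Lipschitz bound on the field is $L=R^2/\delta^3$, so a direct Gr\"onwall argument loses a factor $e^L$. \citet[Theorem 1]{yang2025} obtained a polynomial bound by running a short Langevin corrector after each time interval of length $1/L$. Their proof follows \citet{chen2023}, and it is the simplest earlier proof that we know. It compares three Langevin processes in each stage: the discretized process, an exact process with the same starting point, and a stationary process. The comparisons use a Wasserstein-to-KL regularization theorem, a stability lemma and a separate Girsanov estimate. This suggests a question:

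\textit{Can the sampler be compared with the exact dynamics directly, in a single step?}

\subsection{Our Contribution}

We show that it can. Table~\ref{tab} compares the two arguments.

\paragraph{A Short Proof for Multi-step RF.}
Suppose that the predictor misses the exact flow by a vector $\Delta$. Take a stationary Langevin path $(z_m)_{0\le m\le\tau}$ that starts at the exact point, and consider
\[
\hat z_m=z_m+(1-m^2/\tau^2)\,\Delta .
\]
This path starts at the output of the predictor and ends at an exact sample. It is also a path of the \emph{discretized} corrector, driven by a Brownian motion with a small drift. The energy of these drifts bounds the KL error of the entire run (Theorem~\ref{thm:main}). The complete proof is in Appendices~\ref{app:field} and~\ref{app:alg}.

\paragraph{Better Complexity for Multi-step and One-step RF.}
In this argument the errors of the stages add in squares. We also differentiate the vector field along the flow, which shortens the perturbation lemma and saves a factor $1/\delta$. The second observation improves the one-step result as well (Theorem~\ref{thm:one}).

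\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
\hline
 & \citet{yang2025} & This paper\\
\hline
Perturbation lemma & cited formulas for $\partial_tv^*$ and $\nabla v^*$ & one differentiation\\
Langevin regularization theorem & cited & not used\\
Langevin stability lemma & cited & not used\\
Girsanov's theorem & in addition to these two results & once, for the whole run\\
\hline
Multi-step complexity & $R^3(R\vee\sqrt d)/(\etv\delta^6)$ & $R^3\sqrt d/(\etv\delta^{9/2})$\\
One-step complexity (fixed $R,d,a$) & $L_f/\ew^{3+1/a}$ & $L_f/\ew^{2+1/a}$\\
\hline
\end{tabular}
\caption{Ingredients and results, with $\delta=\ew/(\sqrt d+R)$. Here $\etv$ and $\ew$ are the target accuracies, and $L_f$ and $a$ are defined in Section~\ref{sec:one}.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Complexity of Flow-based and Predictor-Corrector Samplers.}
\citet{gao2024} analyze RF without a corrector, with exponential constants under bounded support. \citet{roy2026} give RF bounds that also involve errors in the derivatives of the learned field. The scheme studied here was designed for diffusion models by \citet{chen2023}, refined by \citet{gupta2024}, and adapted to RF by \citet{yang2025}. From \citet{chen2023} we keep the idea of measuring the errors of the corrector along a stationary process. From \citet{chen2022} we take the direction of the KL divergence that puts all expectations under the exact dynamics. \citet{jain2025} accumulate local errors in KL for a different sampler, in which forward noising replaces the corrector.

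\paragraph{Coupling by Change of Measure.}
Forcing two diffusions to meet and paying for it by Girsanov's theorem is the method of \citet{atw2006}. \citet{guillin2012} carried it out for kinetic diffusions with explicit polynomial shifts. Their work underlies the regularization theorem mentioned above, and our shift is a simplified version of theirs. \citet{acz2025} use shifted couplings in a general KL framework for discretizations of the underdamped diffusion. The entropy bound that we use is classical; see \citet{lehec2013}. Our contribution is to place the shift directly between the implemented sampler and the stationary diffusion, so that one drift absorbs every source of error.

\paragraph{Local Error and One-step Models.}
\citet{beyler2025} bound the Euler error of the probability flow under bounded support and propagate it through the learned field, as we do. \citet{brosse2026} express the acceleration of that flow through conditional moments of the noise and apply Jensen's inequality. Lemma~\ref{lem:acc} is a bounded-support estimate of the same kind. The telescoping argument for one-step models is that of \citet{song2023}, \citet{lyu2024} and \citet{yang2025}.

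\section{Preliminaries}

The exact flow and the predictor are
\begin{equation}\label{eq:pred}
\dot x_t=v^*(t,x_t),\qquad\qquad \hat x_{k+1}=\hat x_k+h_k\,\hat v(t_k,\hat x_k),\quad h_k=t_{k+1}-t_k .
\end{equation}
We use the defining property of RF \citep{liu2022}: if $x_{t_0}\sim q_{t_0}$, then $x_t\sim q_t$ for all $t\in[t_0,1)$.

\subsection{The Langevin Corrector}

Fix $t<1$ and a friction $\rho>0$. The underdamped Langevin diffusion, with time variable $m$, is
\begin{equation}\label{eq:uld}
\dd z_m=w_m\,\dd m,\qquad \dd w_m=\big(\nabla\log q_t(z_m)-\rho w_m\big)\dd m+\sqrt{2\rho}\,\dd B_m .
\end{equation}
The only property we need is that it leaves $q_t\otimes\gamma$ invariant \citep[Chapter 6]{pavliotis2014}. The score (see Appendix~\ref{app:field}) and its estimate are
\begin{equation}\label{eq:score}
\nabla\log q_t(x)=\frac{t\,v^*(t,x)-x}{1-t},\qquad s_t(x)=\frac{t\,\hat v(t,x)-x}{1-t}.
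\end{equation}
The corrector freezes $s_t$ at the last grid time $\bar m=\hc\lfloor m/\hc\rfloor$:
\begin{equation}\label{eq:ulmc}
\dd\hat z_m=\hat w_m\,\dd m,\qquad \dd\hat w_m=\big(s_t(\hat z_{\bar m})-\rho\hat w_m\big)\dd m+\sqrt{2\rho}\,\dd B_m .
\end{equation}
This equation is linear on each step. In integral form it has a unique solution for every continuous driving path, and the solution is a measurable function of that path and the initial state.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\|Y\|_2=(\E|Y|^2)^{1/2}$ for a random vector $Y$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

\section{Guarantee for Multi-step RF with a Langevin Corrector}

\subsection{Algorithm}

The algorithm and all assumptions are those of \citet{yang2025}.

\begin{assumption}\label{as:supp}
The support of $q^*$ lies in a compact set that contains $0$ and has diameter $R\ge1$.
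\end{assumption}

For $\delta\in(0,1)$, put
\[
L=R^2/\delta^3,\qquad \tau=\delta^2/R,\qquad \rho\asymp1/\tau,\qquad T_n=\min\{n/L,\,1-\delta\},\qquad N=\lceil(1-\delta)L\rceil .
\]
In their notation, $L=L_{v,X}$, $\tau=T_{\mathrm{corr}}=L_{S,X}^{-1/2}$ and $N=N'$. Since $\delta L\ge1$, we have
\begin{equation}\label{eq:param}
N\le L,\qquad \tau^{-2}=L/\delta .
\end{equation}
If a step size does not divide the length of a stage, the last step is shortened.

\begin{algorithm}[ht]
\caption{RF with Euler predictor and underdamped Langevin corrector}\label{alg}
\begin{algorithmic}[1]
\STATE Sample $\hat X_0,\xi_1,\dots,\xi_N$ independently from $\gamma$.
\FOR{$n=1,\dots,N$}
\STATE \textbf{Predictor.} Apply the Euler steps \eqref{eq:pred} of size $\hp$ to $\hat X_{n-1}$ over $[T_{n-1},T_n]$. Call the result $\hat y$.
\STATE \textbf{Corrector.} Solve \eqref{eq:ulmc} with $t=T_n$, initial state $(\hat y,\xi_n)$ and fresh Brownian noise. Set $\hat X_n=\hat z_\tau$.
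\ENDFOR
\RETURN $\hat X_N$, whose law we denote by $p$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

The next two assumptions are needed only at the times $t$ at which $\hat v$ is evaluated.

\begin{assumption}\label{as:err}
$\|\hat v(t,X_t)-v^*(t,X_t)\|_2\le\esc$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $\hat v(t,\cdot)$ is $L$-Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:supp}--\ref{as:lip}, for all $\delta\in(0,1)$ and $\hp,\hc>0$,
\begin{equation}\label{eq:main}
\TV(p,q_{1-\delta})\le\sqrt{\tfrac12\KL(q_{1-\delta}\,\|\,p)}\lesssim\frac{R^2\sqrt d}{\delta^{7/2}}\,(\hp+\hc)+\frac{\esc}{\sqrt\delta}.
\end{equation}
In particular, let $\etv\le1$ and $\ew\le R$. Take $\delta=\ew/(\sqrt d+R)$ and $\hp=\hc=c\,\delta^{7/2}\etv/(R^2\sqrt d)$, and suppose that $\esc\le c\sqrt\delta\,\etv$, where $c>0$ is a small absolute constant. Then $\TV(p,q_{1-\delta})\le\etv$ and $W_2(q_{1-\delta},q^*)\le\ew$, and the total number of steps is
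\[
O\bigg(\frac{R^3\sqrt d}{\etv\,\delta^{9/2}}\bigg)=O\bigg(\frac{R^3\sqrt d\,(\sqrt d+R)^{9/2}}{\etv\,\ew^{9/2}}\bigg).
\]
\end{theorem}

The condition $\ew\le R$ excludes only a trivial case, since the point mass at $0$ is within $R$ of $q^*$. For comparison, Theorem 1 of \citet{yang2025} is printed as
\begin{equation}\label{eq:old}
\TV(p,q_{1-\delta})\lesssim\frac{R^3(R\vee\sqrt d)}{\delta^6}\,\hp+\frac{R^3}{\delta^5}\,\hc+\frac{\esc}{\delta^2}.
\end{equation}
Their derivation has a factor $\sqrt d$ in the middle term, which is dropped in its last line. With that factor restored, \eqref{eq:main} implies \eqref{eq:old} term by term for all parameters. It implies \eqref{eq:old} exactly as printed whenever $d\le R^2/\delta^3$, and this holds for their choice $\delta=\ew/(\sqrt d+R)$. For unrestricted $d$, the printed inequality is false. Appendix~\ref{app:prev} gives the details.

\subsection{Technique Overview}

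\paragraph{Proof Sketch.}
The output of Algorithm~\ref{alg} is a function $\Phi(G,B)$ of the Gaussian vectors $G=(\hat X_0,\xi_1,\dots,\xi_N)$ and one Brownian path $B$. We construct an adapted drift $u$ such that $\Phi(G,B+\int u)$ has law exactly $q_{1-\delta}$. Then $\KL(q_{1-\delta}\|p)\le\frac12\E\int|u|^2$. All errors are measured by the single length
\begin{equation}\label{eq:eta}
\eta=\esc/L+\sqrt d\,(\hp+\hc).
\end{equation}
In each stage the predictor misses by $O(\eta)$, and the drift has energy $O(\eta^2/\tau^2)$. By \eqref{eq:param} the total energy is $O(L^2\eta^2/\delta)$, which is \eqref{eq:main}.

\paragraph{Acceleration Lemma.}
The only quantitative fact that we need about $v^*$ is the following.

\begin{lemma}\label{lem:acc}
Under Assumption~\ref{as:supp}, the exact flow with $x_t\sim q_t$ satisfies $\|\ddot x_t\|_2\le R^2\sqrt d/(1-t)^3$.
\end{lemma}

The vector perturbation lemma of \citet{yang2025} bounds the two terms of $\ddot x_t=\partial_tv^*+(\nabla v^*)v^*$ separately and obtains $R^2(R\vee\sqrt d)/(1-t)^4$. Differentiating along the flow keeps the cancellation between them.

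\paragraph{Why No Stability Estimate Is Needed.}
We prescribe the difference between the two Langevin paths and solve for the noise, so the growth of that difference never has to be estimated. Moreover, the momentum is discarded after each stage. Only the positions have to meet, and a quadratic shift achieves this.

\section{Discretization Complexity of One-step RF}\label{sec:one}

A one-step model is a map $f_\theta(x,t)$ with $f_\theta(x,1-\delta)=x$. It is trained by consistency distillation on a grid $0=t_0<\dots<t_K=1-\delta$, and it outputs $f_\theta(Z,0)$. We use the EDM grid \citep{karras2022} with parameter $a\ge1$, indexed and normalized to have these endpoints:
\[
1-t_k=(1-kh)^a,\qquad h=(1-\delta^{1/a})/K .
\]

\begin{assumption}\label{as:cm}
For $k<K$ and $x\sim q_{t_k}$, we have $\|f_\theta(x,t_k)-f_\theta(x+h_k\hat v(t_k,x),t_{k+1})\|_2\le\ecm h_k$.
\end{assumption}

\begin{assumption}\label{as:f}
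Each map $f_\theta(\cdot,t)$ is $L_f$-Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{as:supp}, \ref{as:err}, \ref{as:cm} and~\ref{as:f},
\[
W_2\big(\Law(f_\theta(Z,0)),q^*\big)\le\frac{L_fR^2\sqrt d\,\min\{a,\log(1/\delta)\}}{\delta^{1+1/a}K}+L_f\esc+\ecm+(\sqrt d+R)\delta .
\]
\end{theorem}

Since $\log(1/\delta)\le1/\delta$, this implies Theorem 2 of \citet{yang2025}, whose first term is $L_fR^2(R\vee\sqrt d)/(\delta^{2+1/a}K)$. Take $\delta=\ew/(\sqrt d+R)$ and suppose that $L_f\esc,\ecm\le\ew$. For fixed $R,d,a$, a grid with $K$ of order $L_f/\ew^{2+1/a}$ then gives error $O(\ew)$.

\section{Conclusion}

The predictor-corrector sampler for RF becomes exact after a small, explicit shift of its noise. Computing the energy of that shift proves the polynomial guarantee, in a stronger divergence and with smaller exponents.

\paragraph{Future Work and Limitation.}
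We kept the stage lengths and the friction of the original algorithm, and we do not claim that the exponents are optimal. Time-dependent choices may reduce them. The proof relies on the noise of the corrector and on the Lipschitz continuity of $\hat v$, so it gives no polynomial bound for the Euler sampler alone.

\appendix
\section*{Appendix}

\section{Detailed Comparison with the Original Statement}\label{app:prev}

This appendix is not used in the proofs of the theorems.

\paragraph{The error bound.}
In the proof of Theorem 1 of \citet{yang2025}, the next-to-last line has the corrector term $L_{v,X}\sqrt{L_{S,X}d}\,\hc=R^3\sqrt d\,\hc/\delta^5$. Our coefficient $R^2\sqrt d/\delta^{7/2}$ is always smaller, and it is at most the printed $R^3/\delta^5$ when $d\le R^2/\delta^3$. Our other two coefficients are always at most the printed ones.

\paragraph{The choice of parameters.}
If $\delta=\ew/(\sqrt d+R)$ with $\ew\le R$, then $d\le R^2/\delta^2$. So \eqref{eq:old} holds as printed, and their step sizes $\hc\le\delta^5\etv/R^3$ and $\hp\le\delta^6\etv/(R^3(R\vee\sqrt d))$ give error $O(\etv)$ when $\esc\le\delta^2\etv$. This last condition is printed with $\ew$ in place of $\etv$; the third term of \eqref{eq:old} shows that $\etv$ is meant.

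Their step sizes lead to the count $R^3(R\vee\sqrt d)/(\etv\delta^6)$ in Table~\ref{tab}. It is printed with $\ew^6$ in place of $\delta^6$, which suppresses a power of $\sqrt d+R$. Some such factor is necessary, because the number of stages alone grows like $d^{3/2}$ for fixed $R$ and $\ew$.

\begin{proposition}
No absolute constant makes \eqref{eq:old} true for all $d$.
\end{proposition}

\begin{proof}
Let $q^*$ be uniform on $\{0,e_1\}$, and take $R=1$, $\delta=1/2$, $\hat v=v^*$ and a fixed $\rho$. Then $\esc=0$ and $L=8$, and Assumption~\ref{as:lip} follows from \eqref{eq:post} below. In each of the coordinates $2,\dots,d$, the field is $-x/(1-t)$ and the score is $-\kappa x$, where $\kappa=(1-t)^{-2}$. These coordinates of the algorithm are therefore i.i.d.\ centered Gaussians. The $n$th predictor stage multiplies them by $(1-T_n)/(1-T_{n-1})$, whatever the value of $\hp$.

In one such coordinate, a corrector step of length $h$ sends $(z,w)$ to
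\[
\Big((1-\kappa\beta)z+\int_0^h\omega_m\,\dd m,\ \ \omega_h-\kappa\alpha z\Big),\qquad \alpha=\frac{1-e^{-\rho h}}{\rho},\quad\beta=\frac{h-\alpha}{\rho}>0,
\]
where $\dd\omega_m=-\rho\omega_m\dd m+\sqrt{2\rho}\,\dd B_m$ and $\omega_0=w$. Suppose that $(z,w)$ has covariance $\Sigma_*=\operatorname{diag}(1/\kappa,1)$. Then $\omega$ is stationary and independent of $z$, with $\operatorname{Var}(\int\omega)=2\beta$ and $\operatorname{Cov}(\int\omega,\omega_h)=\alpha$. Hence the new covariance is
\[
\Sigma_*+\kappa\begin{pmatrix}\beta^2&\alpha\beta\\ \alpha\beta&\alpha^2\end{pmatrix}.
\]
The covariance update has the form $\Sigma\mapsto A\Sigma A^\top+Q$, so it preserves the positive semidefinite order. By induction, the variance after stage $n\ge1$ exceeds $(1-T_n)^2$.

Thus coordinates $2,\dots,d$ are i.i.d.\ $\mathcal N(0,V)$ under $p$, where $V>\delta^2$ depends on neither $d$ nor $\hp$. Under $q_{1-\delta}$ they are i.i.d.\ $\mathcal N(0,\delta^2)$. Fix $\hc$, set $\hp=1/(8d)$ and let $d\to\infty$. The law of large numbers gives $\TV(p,q_{1-\delta})\to1$. The right side of \eqref{eq:old} tends to $32\hc$, which can be arbitrarily small.
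\end{proof}

\section{The Optimal Vector Field and the Acceleration Lemma}\label{app:field}

Put $\zeta=(x-ty)/(1-t)$. As a function of $x$, the density $q_t(x)$ is proportional to $\int e^{-|\zeta|^2/2}q^*(\dd y)$. The law of $X_1$ given $X_t=x$ is proportional to $e^{-|\zeta|^2/2}q^*(\dd y)$. Write $\langle\cdot\rangle$ for the average over $y$ under this law, and let $\mu=\langle y\rangle$. Compact support allows differentiation under the integral, and we get
\begin{equation}\label{eq:post}
v^*=\frac{\mu-x}{1-t},\qquad \nabla\log q_t=\frac{t\mu-x}{(1-t)^2},\qquad \nabla_x\mu=\frac{t\,\langle(y-\mu)(y-\mu)^\top\rangle}{(1-t)^2}.
\end{equation}
This gives \eqref{eq:score}. Since $|y-\mu|\le R$, it also shows that the exact flow and \eqref{eq:uld} have Lipschitz coefficients for $t\le1-\delta$, so both are well posed.

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Evaluate $\zeta$ and $\mu$ at $x=x_t$, with $y$ fixed. Differentiating the identities $(1-t)\dot x_t=\mu-x_t$ and $(1-t)\zeta=x_t-ty$ gives
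\[
\ddot x_t=\frac{\dot\mu}{1-t},\qquad \dot\zeta=\frac{\dot x_t-y+\zeta}{1-t}=\frac{\mu-y}{(1-t)^2}.
\]
The derivative of $\mu$ is the covariance of $y$ with $-\zeta\cdot\dot\zeta$, the derivative of the log-weight. Therefore
\[
\ddot x_t=\frac{\langle(y-\mu)(y-\mu)^\top\zeta\rangle}{(1-t)^3},\qquad\text{and so}\qquad |\ddot x_t|^2\le\frac{R^4\langle|\zeta|^2\rangle}{(1-t)^6}.
\]
Finally, $\langle|\zeta|^2\rangle=\E[\,|Z|^2\mid X_t=x]$, whose integral against $q_t$ is $d$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg}}\label{app:alg}

Throughout this appendix, Assumptions~\ref{as:supp}--\ref{as:lip} hold and $\eta$ is given by \eqref{eq:eta}.

\subsection{The Predictor Stage}

\begin{lemma}\label{lem:pred}
Start the exact flow and the predictor at time $T_{n-1}$ from the same point, with law $q_{T_{n-1}}$. Their values $y$ and $\hat y$ at time $T_n$ satisfy $\|\hat y-y\|_2\le e\eta$.
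\end{lemma}

\begin{proof}
Let $r_k=x_{t_{k+1}}-x_{t_k}-h_k\hat v(t_k,x_{t_k})$. Taylor's formula, Assumption~\ref{as:err} and Lemma~\ref{lem:acc} give
\begin{equation}\label{eq:local}
\|r_k\|_2\le h_k\esc+R^2\sqrt d\int_{t_k}^{t_{k+1}}\frac{t_{k+1}-t}{(1-t)^3}\,\dd t .
\end{equation}
In particular, $\|r_k\|_2\le Lh_k\eta$. By Assumption~\ref{as:lip}, $|\hat x_{k+1}-x_{t_{k+1}}|\le(1+Lh_k)|\hat x_k-x_{t_k}|+|r_k|$. Since $\sum_kLh_k\le1$, we obtain $\|\hat y-y\|_2\le e\sum_k\|r_k\|_2\le e\eta$.
\end{proof}

\subsection{The Corrector Stage}

\begin{lemma}\label{lem:corr}
Let $t=T_n$, $(y,\xi)\sim q_t\otimes\gamma$ and $\|\hat y-y\|_2\le e\eta$. Let $B$ be a Brownian motion independent of $(y,\hat y,\xi)$. There is a drift $u$, progressively measurable for the filtration generated by $(y,\hat y,\xi)$ and $B$, such that:
\begin{enumerate}
\item[(i)] the solution of \eqref{eq:ulmc} started at $(\hat y,\xi)$ and driven by $B+\int_0^\cdot u_m\dd m$ has $\hat z_\tau\sim q_t$;
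\item[(ii)] $\E\int_0^\tau|u_m|^2\dd m\lesssim\eta^2/\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(z,w)$ solve \eqref{eq:uld} from $(y,\xi)$, so that $(z_m,w_m)\sim q_t\otimes\gamma$ for every $m$. Put $\Delta=\hat y-y$ and $\varphi(m)=1-m^2/\tau^2$, and define
\[
\hat z_m=z_m+\varphi(m)\Delta,\qquad \hat w_m=w_m+\varphi'(m)\Delta .
\]
Then $(\hat z_0,\hat w_0)=(\hat y,\xi)$ and $\hat z_\tau=z_\tau\sim q_t$. By \eqref{eq:uld}, we have $\dd\hat z_m=\hat w_m\dd m$ and
\[
\dd\hat w_m=\big(s_t(\hat z_{\bar m})-\rho\hat w_m\big)\dd m+\sqrt{2\rho}\,(\dd B_m+u_m\dd m),
\]
where $u$ is defined by
\begin{equation}\label{eq:u}
\sqrt{2\rho}\,u_m=\big[\nabla\log q_t(z_m)-s_t(z_m)\big]+\big[s_t(z_m)-s_t(\hat z_{\bar m})\big]+\big[\varphi''(m)+\rho\varphi'(m)\big]\Delta .
\end{equation}
This proves (i). For (ii), we bound the three terms of \eqref{eq:u} in $\|\cdot\|_2$.
\begin{itemize}
\item Since $z_m\sim q_t$, \eqref{eq:score} and Assumption~\ref{as:err} bound the first term by $\esc/\delta\le L\eta/\delta=\eta/\tau^2$.
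\item The map $s_t$ has Lipschitz constant at most $(tL+1)/(1-t)\le L/\delta=\tau^{-2}$, because $1\le(1-t)L$. Also $z_m-\hat z_{\bar m}=\int_{\bar m}^mw_r\,\dd r-\varphi(\bar m)\Delta$, and $\|w_r\|_2=\sqrt d$. So the second term is at most $(\sqrt d\,\hc+e\eta)/\tau^2\le(1+e)\eta/\tau^2$.
\item The third term is at most $2(1+\rho\tau)\,e\eta/\tau^2$.
\end{itemize}
As $\rho\tau\asymp1$, we conclude that $\E\int_0^\tau|u_m|^2\dd m\lesssim(\tau/\rho)\,\eta^2/\tau^4\asymp\eta^2/\tau^2$.
\end{proof}

\subsection{Proof of the Multi-step Guarantee}

We use Girsanov's theorem in the following standard form \citep[see][]{lehec2013}. We include the deduction to show that no Novikov condition is needed.

\begin{lemma}\label{lem:gir}
Let $B$ be an $(\mathcal F_m)$-Brownian motion on $[0,S]$, let $G$ be an $\mathcal F_0$-measurable random vector, and let $u$ be progressively measurable with $\E\int_0^S|u_m|^2\dd m<\infty$. Then
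\[
\KL\Big(\Law\big(G,\,B+\textstyle\int_0^\cdot u_m\dd m\big)\,\Big\|\,\Law(G,B)\Big)\le\displaystyle\frac12\,\E\int_0^S|u_m|^2\dd m .
\]
\end{lemma}

\begin{proof}
If $u$ is bounded, set $\dd\mathbb Q/\dd\mathbb P=\exp(-\int u\cdot\dd B-\frac12\int|u|^2)$. By Girsanov's theorem, the law of $(G,B+\int u)$ under $\mathbb Q$ is that of $(G,B)$ under $\mathbb P$. By data processing, the left side is at most $\KL(\mathbb P\|\mathbb Q)=\frac12\E\int|u|^2$. In general, apply this to $u\mathbf 1_{\{|u|\le k\}}$ and let $k\to\infty$. The shifted paths converge uniformly almost surely, and KL is lower semicontinuous under weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G=(\hat X_0,\xi_1,\dots,\xi_N)$, and let $B$ be an independent Brownian motion on $[0,N\tau]$. Drive the $n$th corrector by the increments of $B$ on $[(n-1)\tau,n\tau]$. The output is then a measurable function $\Phi(G,B)$ with law $p$.

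We build a drift $u$ stage by stage, and write $Y_n$ for the $n$th iterate of the algorithm driven by $B+\int u$. We maintain that $Y_n\sim q_{T_n}$ and that $Y_n$ depends only on $\hat X_0,\xi_1,\dots,\xi_n$ and $B|_{[0,n\tau]}$. This holds for $Y_0=\hat X_0$. Given $Y_{n-1}$, let $y\sim q_{T_n}$ and $\hat y$ be its images under the exact flow and the predictor. They are independent of $\xi_n$ and of the increments of $B$ after time $(n-1)\tau$, and $\|\hat y-y\|_2\le e\eta$ by Lemma~\ref{lem:pred}. Lemma~\ref{lem:corr} now supplies $u$ on the $n$th interval and completes the induction.

Thus $u$ is progressively measurable for $\mathcal F_m=\sigma(G,B|_{[0,m]})$, and $\Phi(G,B+\int u)=Y_N\sim q_{1-\delta}$. Data processing, Lemma~\ref{lem:gir} and \eqref{eq:param} give
\[
\KL(q_{1-\delta}\,\|\,p)\le\frac12\,\E\int_0^{N\tau}|u_m|^2\dd m\lesssim\frac{N\eta^2}{\tau^2}\le\frac{L^2\eta^2}{\delta}=\frac1\delta\Big(\esc+\frac{R^2\sqrt d}{\delta^3}(\hp+\hc)\Big)^2 .
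\]
With Pinsker's inequality, this is \eqref{eq:main}.

For the second assertion, $W_2(q_{1-\delta},q^*)\le\delta\|Z-X_1\|_2\le\delta(\sqrt d+R)$. The number of steps is at most $1/\hp+N\tau/\hc+2N$, where $N\tau\le R/\delta$. Substituting the stated step sizes finishes the proof.
\end{proof}

\section{Proof of the One-step Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Run the exact flow from $x_0=Z$, and define $r_k$ on the EDM grid as in Lemma~\ref{lem:pred}. The bound \eqref{eq:local} used only Assumptions~\ref{as:supp} and~\ref{as:err}, so it still holds. Telescoping and Assumptions~\ref{as:cm} and~\ref{as:f} give
\[
\|f_\theta(x_0,0)-x_{1-\delta}\|_2\le\sum_k\|f_\theta(x_{t_k},t_k)-f_\theta(x_{t_{k+1}},t_{k+1})\|_2\le\ecm+L_f\sum_k\|r_k\|_2 .
\]
For $t\in[t_k,t_{k+1}]$, the mean value theorem for $\sigma\mapsto\sigma^a$ gives $t_{k+1}-t\le ah(1-t)^{1-1/a}$. Hence
\[
\sum_k\|r_k\|_2\le\esc+ahR^2\sqrt d\int_0^{1-\delta}(1-t)^{-2-1/a}\,\dd t\le\esc+\frac{ahR^2\sqrt d}{\delta^{1+1/a}} .
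\]
It remains to use $ahK=a(1-\delta^{1/a})\le\min\{a,\log(1/\delta)\}$ and $W_2(q_{1-\delta},q^*)\le(\sqrt d+R)\delta$.
\end{proof}

\end{document}
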